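# A Square-Root Law for GrAPL on Clustered Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** GrAPL, the thresholding graph bandit algorithm of LeJeune, Dasarathy and Baraniuk, beats non-adaptive sampling in experiments even when all arms are equally far from the threshold. Gap-based theory predicts no gain in that case. We prove that on clustered graphs the gain is polynomial. The Laplacian-regularized estimate carries an offset common to all arms, and GrAPL's sampling rule acts as a feedback loop that cancels it. If $\Gamma$ measures how strongly the regularizer ties the clusters together, uniform sampling generically needs order $\Gamma$ samples, and even a design chosen with knowledge of the means needs $\Gamma^{2/3}$. GrAPL needs $\Gamma^{1/2}$ plus a spectral error term, and no sampling rule that avoids repeated arms improves on this exponent for the same estimator. On dense stochastic block models with $N$ arms and weak regularization, the three budgets are $N$, $N^{2/3}$ and $N^{1/2+o(1)}$.

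## 1 INTRODUCTION

In a thresholding bandit problem, a learner samples arms to find those whose means exceed a given level (Locatelli et al., 2016). When there are too many arms to sample them all, a similarity graph can carry information to the unsampled ones. LeJeune et al. (2020) proposed GrAPL for this setting. It smooths the observations with the graph Laplacian and then samples an arm whose estimate is close to the threshold.

Their analysis credits adaptivity with moving samples from easy arms to hard ones. In their stochastic block model experiment, however, all arms have the same gap, and their adaptive, non-adaptive and oracle complexities essentially coincide. GrAPL still converges much sooner than random sampling, and it is less sensitive to the regularization parameter. What does adaptivity gain when no arm is harder than another?

Our answer starts from a known defect of Laplacian smoothing. With few labels, the estimate is nearly constant away from the labeled vertices (Nadler et al., 2009). The constant is a weighted average of the labels, and it can hide the differences between clusters (Mai and Couillet, 2018; Calder et al., 2020). The established remedies change the estimator, for instance by class mass normalization (Zhu et al., 2003) or Poisson learning (Calder et al., 2020). The guarantees of Miller and Calder (2023) for uncertainty sampling also use a reweighted estimator.

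We show that GrAPL removes the constant through its choice of samples. When all estimates are too high, the one nearest the threshold typically belongs to an arm below the threshold, and sampling that arm lowers them all. The offset after $t$ samples therefore behaves like $1/t$. A design fixed in advance cannot react to noise and leaves an offset of at least $1/\sqrt t$. We define the graph class and prove the non-adaptive lower bounds in Section 2. Section 3 gives upper bounds for GrAPL and a matching adaptive lower bound, and Section 4 applies them to block models.

## 2 THRESHOLDING ON CLUSTERED GRAPHS

### 2.1 Thresholding Graph Bandits

There are $N$ arms with nonzero means $\mu_i\in[-1,1]$, and the threshold is $0$. Write $y_i=\operatorname{sign}\mu_i$ and $\bar\mu=N^{-1}\sum_i\mu_i$. Each sign is taken by at least $\beta N$ arms, for a constant $\beta>0$. In round $t$ the learner chooses an arm $\pi_t$ and observes $x_t=\mu_{\pi_t}+\xi_t$, where the noise is conditionally centered and $R$-sub-Gaussian.

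Our budgets satisfy $T\le N$, and **a sampling rule never repeats an arm**. A rule is *non-adaptive* if its choices are independent of the noise. It may depend on the graph and on $\boldsymbol\mu$.

Let $\mathbf L$ be the graph Laplacian and $\mathbf L_\lambda=\mathbf L+\lambda\mathbf I$, with eigenvalues $\lambda=\lambda_1\le\dots\le\lambda_N$. For $\gamma,\lambda>0$, every rule uses the estimator

$$
\widehat{\boldsymbol\mu}_t=\arg\min_{\mathbf u}\ \sum_{s\le t}(x_s-u_{\pi_s})^2+\gamma\,\mathbf u^\top\mathbf L_\lambda\mathbf u. \tag{1}
$$

Let $E_t$ be the fraction of arms that $\widehat{\boldsymbol\mu}_t$ puts on the wrong side of the threshold. This is the error plotted by LeJeune et al. (2020). We also use $\overline E_T=T^{-1}\sum_{t=1}^T\mathbb E[E_t]$, the expected error when the run is stopped at a uniformly random round.

Other work on pure exploration with smoothness information includes best-arm identification on graphs (Kocák and Garivier, 2020; Thaker et al., 2022) and kernel level set estimation (Mason et al., 2022). These papers give gap-dependent, fixed-confidence guarantees for other algorithms. Dasarathy et al. (2015) obtain gains from adaptivity by bisecting shortest paths. We know of no earlier proof of a polynomial separation between adaptive and non-adaptive sampling for (1) on block models.

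### 2.2 Clustered Graphs

We describe cluster structure through the kernel $\mathbf L_\lambda^{-1}$. Throughout, $\|\cdot\|$ is the Euclidean or operator norm.

**Definition 2.1.** The problem is **clustered** with parameters $m_0,\Gamma>0$ and $\Lambda\ge0$ if, for some $g>0$ and symmetric matrices $\boldsymbol\Psi,\mathbf F$,

$$
\mathbf L_\lambda^{-1}+\gamma\mathbf I=g\left(\mathbf I+\frac{\mathbf 1\mathbf 1^\top}{m_0}+\frac{\boldsymbol\Psi+\mathbf F}{\Gamma}\right), \tag{2}
$$

where $\|\mathbf F\|\le\Lambda$ and $0\le y_iy_j\Psi_{ij}\le1$ for all $i,j$. In addition, the arms must split into $D$ cells such that $y_iy_j\Psi_{ij}\ge\beta$ whenever $i,j$ share a cell.

The matrix $\boldsymbol\Psi$ is the part of the kernel that agrees with the labels, and $\mathbf F$ is an arbitrary remainder. The ridge term acts like $m_0$ prior samples at the threshold. It takes about $\Gamma$ samples to move two clusters a constant distance apart.

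For example, suppose the graph is connected and has a Fiedler vector $\boldsymbol\psi$ with $\sqrt\beta\le y_i\psi_i\le1$. The eigendecomposition of $\mathbf L_\lambda$ gives (2) with $g=\gamma$, $\boldsymbol\Psi=\boldsymbol\psi\boldsymbol\psi^\top$, a single cell, and

$$
m_0=\gamma\lambda N,\qquad \Gamma=\gamma\,\boldsymbol\psi^\top\mathbf L_\lambda\boldsymbol\psi,\qquad \Lambda=\boldsymbol\psi^\top\mathbf L_\lambda\boldsymbol\psi/\lambda_3. \tag{3}
$$

We assume Definition 2.1 in Sections 2 and 3. GrAPL is not given the decomposition.

### 2.3 Non-adaptive Sampling

**Proposition 2.2.** *There is $c=c(\beta,R)>0$ such that the following holds. Suppose*

$$
\Lambda^2/N\le T\le cN,\qquad T+\Lambda\le c\Gamma. \tag{4}
$$

*Then $\mathbb E[E_T]\ge\beta/4$ in each of these cases.*

*(a) The rule is non-adaptive, the noise is $\mathcal N(0,R^2)$ with $R>0$, and $T(T+m_0)^2\le c\Gamma^2$.*

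*(b) The arms are drawn uniformly, $c\bar\mu^2T\ge1$, and $T+m_0+\Lambda\le c|\bar\mu|\Gamma$. Here the noise may be zero.*

Thus, for a small ridge and within the range (4), an oracle design needs order $\Gamma^{2/3}$ samples. Uniform sampling needs order $\Gamma$ unless the means nearly average to the threshold.

## 3 GrAPL

GrAPL minimizes the index $(|\widehat\mu_i|+\varepsilon)\sqrt{n_i+\alpha}$, where $n_i$ counts the samples of arm $i$. We study the small-$\alpha$ setting proposed by its authors. Each estimate is a convex combination of the observations and $0$. So whenever $\sqrt\alpha\,(\varepsilon+\max_s|x_s|)<\varepsilon$, the index selects the unsampled arm nearest the threshold. We take this as the rule and allow an optional random start.

> **Algorithm 1** (GrAPL with $n_0\ge0$ initial samples)
>
> 1. Set $\widehat{\boldsymbol\mu}_0=\mathbf 0$. Sample $n_0$ distinct arms uniformly at random.
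> 2. For $t=n_0,\dots,T-1$, compute $\widehat{\boldsymbol\mu}_t$ by (1) and sample an unsampled arm minimizing $|\widehat\mu_i^t|$, breaking ties arbitrarily.

Put $\nu=0$ if $n_0=0$ and $\nu=|\bar\mu|$ otherwise. We assume a margin

$$
|\mu_i|\ge\nu+\Delta\quad\text{for all } i,
$$

with $\Delta>0$. For means $\pm1$, this holds with $\Delta=2\beta$. Below, $c,C,C_0$ are positive constants depending only on $D,\beta,\Delta,R$, and $\ell=1+\lceil\log_2N\rceil$.

### 3.1 Error Upper Bounds

**Theorem 3.1.** *Suppose $n_0+m_0\ge C_0\ell(1+\Lambda)$, and let $T_*=\sqrt\Gamma+\ell(1+\Lambda)+n_0$. Then Algorithm 1 satisfies*

$$
\overline E_T\le C\left(\sqrt{\frac{T_*}{T}}+\frac{T+m_0}{\Gamma}+\frac TN\right).
$$

So if $m_0\ll\Gamma$, the average error vanishes throughout the range $T_*\ll T\ll\min\{\Gamma,N\}$. No random start is needed when the ridge alone meets the hypothesis.

With a single cell, which covers two-community graphs, we can also bound the error of the last iterate.

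**Theorem 3.2.** *Suppose in addition that $D=1$, that $T+m_0\le c\Gamma$, and that $T\ge C\big(n_0+\ell(1+\Lambda)+(\ell^2\Lambda^2\Gamma)^{1/3}\big)$. Then*

$$
\mathbb E[E_T]\le C\exp\left\{-\frac{c\,T(T+m_0)}{\Gamma}\right\}+\frac{CT}{N}.
$$

*Remark 3.3.* Heuristically, an unsampled arm has estimate

$$
\widehat\mu_i^t\approx\frac{x_1+\dots+x_t}{t+m_0}+y_i\,\Theta\!\left(\frac t\Gamma\right).
$$

The sum has order $t$ under uniform sampling, $\sqrt t$ under a balanced design, and $1$ under feedback. Comparing the two terms gives the exponents $1$, $2/3$ and $1/2$.

*Remark 3.4.* Keeping an imbalance bounded by feedback is the principle of Efron's (1971) biased coin design. Ertekin et al. (2007) observed empirically that margin sampling balances classes. Here we must prove that the feedback has the right sign, although the estimates themselves may have the wrong sign and the sampled arms depend on $\mathbf F$.

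### 3.2 Optimality

**Proposition 3.5.** *Suppose (4) holds and the noise is $\mathcal N(0,R^2)$ with $R>0$. If $T(T+m_0)\le c\Gamma$ and $\Lambda\sqrt T\le c\Gamma$, then $\mathbb E[E_T]\ge\beta/4$ for every sampling rule, including adaptive rules that know $\boldsymbol\mu$.*

Suppose $1\ll\sqrt\Gamma\ll N$ and $C_0\ell(1+\Lambda)\le n_0+m_0=O(\sqrt\Gamma)$. Then the critical budget for the estimator (1) is $\Theta(\sqrt\Gamma)$, and GrAPL attains it. Every non-adaptive rule needs $\Omega(\min\{\Gamma^{2/3},N\})$ samples.

### 3.3 Effect of the Regularization Parameter

Increasing $\gamma$ in (2) leaves $g-\gamma$, $\Gamma/g$ and $\Lambda$ unchanged, so $\Gamma$ is affine in $\gamma$. Within the ranges above, oversmoothing therefore costs GrAPL a factor of order $\sqrt\gamma$, against $\gamma$ for uniform sampling.

This advantage lasts only while GrAPL has arms to choose from.

**Proposition 3.6.** *If $N\bar\mu^2\ge C$ and $|\bar\mu|(1+\gamma\lambda_2)\ge C(1+\gamma\lambda)$, then every sampling rule has $\mathbb E[E_N]\ge\beta/4$.*

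GrAPL's error can thus fall to $o(1)$ and later return to a constant. LeJeune et al. (2020) observed a spike near $t=N$ on small-world graphs and attributed it to the forced sampling of all arms. On clustered graphs, such a spike can undo the entire gain.

## 4 EXAMPLES

### 4.1 Stochastic Block Model

Take $D\ge2$ blocks of size $n=N/D$, with edge probability $p$ within blocks and $q$ between them. Let $d=np+(N-n)q$, and let $\mathbf y$ be constant on blocks and take both signs. Constants here may also depend on the fixed ratio $q/p\in(0,1)$.

**Proposition 4.1.** *If $d\ge C\log N$ and $\lambda\le d$, then with probability at least $1-1/N$ the problem is clustered with $\beta=1/D$ and*

$$
\Gamma\asymp(1+\gamma d)N,\qquad m_0\asymp\lambda\Gamma/d,\qquad\Lambda= CN\sqrt{\log N/d}.
$$

*With two blocks, a single cell suffices. For the deterministic graph with edge weights $p$ and $q$, one may take $\Lambda=0$.*

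Substituting these values into the results above gives the following.

**Corollary 4.2.** *Fix $p>q>0$, and let $\boldsymbol\mu=\mathbf y$, $\lambda\le1$, $\gamma=o(1)$ and $\Gamma_0=N+\gamma N^2$. Let the noise be $\mathcal N(0,R^2)$ with $R>0$. With probability tending to one over the graph, and with constants that may depend on $p,q$:*

1. *GrAPL with $n_0=\lceil C\sqrt N\log^{3/2}N\rceil$ has $\overline E_T\to0$ whenever $\sqrt{\Gamma_0}+\sqrt N\log^{3/2}N\ll T\ll N$. If $\lambda\gamma\sqrt N\ge C\log^{3/2}N$, the same holds with $n_0=0$.*
2. *For $C\log N\le T\le cN$, we have $\mathbb E[E_T]\ge1/(4D)$ for every rule if $T\le c\Gamma_0^{1/2}$, for every non-adaptive rule if $T\le c\Gamma_0^{2/3}$, and for uniform sampling if $\bar\mu\ne0$.*

For $\gamma\le1/N$, these are the three budgets in the abstract. Part 1 and the bound for uniform sampling also hold without noise. They allow arbitrarily small $\gamma$ and $\lambda$, where (1) approaches the harmonic solution of Zhu et al. (2003).

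For a second case, fix $\lambda$ and take $\gamma=N^{-1/3}$. GrAPL with no random start then has critical budget $\Theta(N^{5/6})$, while every non-adaptive rule still fails at $T=\lfloor cN\rfloor$. If $\bar\mu\ne0$, GrAPL fails again at $T=N$.

By comparison, the main bound of LeJeune et al. (2020), which concerns the stricter goal of classifying every arm, requires both $T\gtrsim\gamma N^3$ and $T\gtrsim N/\gamma$ on these graphs. It is therefore uninformative below order $N^2$.

### 4.2 Weakly Linked Communities

Our second example needs neither randomness nor regular degrees.

**Proposition 4.3.** *Let $\mathbf y$ split a connected graph into equal halves, each inducing a subgraph with Laplacian spectral gap at least $\kappa$. Suppose each vertex has weight at most $\kappa/(16(1+\log N))$ across the cut. Let $X$ be the total cut weight, and suppose $\lambda N\le X$. Then the problem is clustered with one cell, $\beta=1/4$, and*

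$$
m_0=\gamma\lambda N,\qquad\gamma X\le\Gamma\le5\gamma X,\qquad\Lambda\le5X/\kappa.
$$

The block model of LeJeune et al. (2020) has $p=\log n/n$ and $q=\log n/n^{3/2}$. If $p$ is multiplied by a large constant, then with high probability $\kappa\ge np/2$, each vertex has at most two cut edges, and $X\asymp\sqrt N\log N$. For $\lambda\le X/N$, the proposition gives $\Gamma\asymp\gamma\sqrt N\log N$ and $\Lambda=O(\sqrt N)$. Their exact experiment, which lies at the connectivity threshold and uses $\alpha=1$, is outside our hypotheses.

## 5 CONCLUDING REMARKS

Adaptive sampling can help a graph bandit algorithm for a reason unrelated to unequal gaps: it can cancel an error shared by all the estimates. On clustered graphs, this lets GrAPL beat even an oracle design by a polynomial factor and attain the optimal square-root budget.

Our lower bounds concern the estimator (1) without repeated arms. They are not information-theoretic, since a method that first recovers the blocks can use far fewer samples. We have not shown that the term $\ell\Lambda$ is necessary, and it dominates on sparse graphs with weak regularization. For several cells, our upper bound is on the average error only.

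## A USEFUL LEMMAS

Let $S_t=(\pi_1,\dots,\pi_t)$, and write $\mathbf u_{1:t}$ for the first $t$ entries of a sequence. Define

$$
\mathbf A_t=\mathbf I+\frac{(\boldsymbol\Psi+\mathbf F)_{S_tS_t}}\Gamma,\qquad Z_t=\mathbf 1^\top\mathbf A_t^{-1}\mathbf x_{1:t},\qquad m_t=m_0+\mathbf 1^\top\mathbf A_t^{-1}\mathbf 1,
$$

$$
b_t=Z_t/m_t,\qquad\mathbf r_t=\mathbf A_t^{-1}(\mathbf x_{1:t}-b_t\mathbf 1),\qquad w_i^t=\boldsymbol\Psi_{iS_t}\mathbf r_t,\qquad f_i^t=\mathbf F_{iS_t}\mathbf r_t.
$$

Empty sums are zero. We call $b_t$ the *offset*. The next two lemmas hold for every sequence of distinct arms, however it was chosen. They are proved in Appendix E.

**Lemma A.1.** *Suppose $(T+\Lambda)/\Gamma\le1/2$ and $t\le T$. Then $\frac12\mathbf I\preceq\mathbf A_t\preceq\frac32\mathbf I$, $\|\mathbf A_t^{-1}-\mathbf I\|\le2(T+\Lambda)/\Gamma$ and $\|\mathbf r_t\|\le2\|\mathbf x_{1:t}\|$. For every $i\notin S_t$,*

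$$
\widehat\mu_i^t=b_t+(w_i^t+f_i^t)/\Gamma. \tag{5}
$$

**Lemma A.2.** *Suppose $\eta:=(T+m_0+\ell\Lambda)/\Gamma\le1/2$. Let $n\le T$ and $\mathbf u,\mathbf v\in\mathbb R^n$.*

*(i) We have $\sum_{i=1}^N\max_{t\le n}(\mathbf F_{iS_t}\mathbf A_t^{-1}\mathbf u_{1:t})^2\le4\ell^2\Lambda^2\|\mathbf u\|^2$.*

*(ii) Let $q_t=\mathbf u_{1:t}^\top\mathbf A_t^{-1}\mathbf v_{1:t}$. There are $\omega_t\ge0$ with $\sum_t\omega_t\le8\eta^2(\|\mathbf u\|^2+\|\mathbf v\|^2)$ such that, for all $\theta\in[\eta,1]$,*

$$
|q_t-q_{t-1}-u_tv_t|\le2\theta(u_t^2+v_t^2)+\omega_t/\theta.
$$

## B PROOF OF PROPOSITIONS 2.2, 3.5 AND 3.6

By Markov's inequality, the event $G=\{\|\mathbf x_{1:T}\|^2\le4(1+R^2)T\}$ has probability at least $3/4$. On $G$, Lemma A.1 and (4) give

$$
|w_i^T|\le\sqrt T\|\mathbf r_T\|\le CT,\qquad\sum_i(f_i^T)^2\le C\Lambda^2T\le CNT^2.
$$

Hence all but $\beta N/4$ arms have $|w_i^T+f_i^T|\le C'T$, where $C'=C'(\beta,R)$. For small $c$, at most $\beta N/4$ arms are sampled. Also $m_T\le2(T+m_0)$. Set

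$$
\zeta=2C'T(T+m_0)/\Gamma.
$$

If $G$ holds and $|Z_T|>\zeta$, then by (5) all but $\beta N/2$ estimates have the sign of $Z_T$. This forces $E_T\ge\beta/2$. It therefore suffices to prove $\mathbb P(G,\ |Z_T|\le\zeta)\le1/4$ for small $c$.

**Proposition 2.2(a).** Given the design, $Z_T$ is Gaussian with standard deviation $R\|\mathbf A_T^{-1}\mathbf 1\|\ge\frac23R\sqrt T$. Since $\zeta\le2C'\sqrt{cT}$, the claim follows by bounding the Gaussian density.

**Proposition 2.2(b).** The sum $\sum_{t\le T}x_t$ has mean $\bar\mu T$ and variance at most $(1+R^2)T$. By Chebyshev's inequality, its absolute value is at least $|\bar\mu|T/2$ with probability at least $3/4$. On $G$, Lemma A.1 shows that it differs from $Z_T$ by at most $Cc|\bar\mu|T$. Finally, $\zeta\le2C'c|\bar\mu|T$.

**Proposition 3.5.** Given the first $T-1$ rounds and $\pi_T$, the variable $Z_T$ is Gaussian with standard deviation $R|(\mathbf A_T^{-1}\mathbf 1)_T|$. This is at least $R/2$, because

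$$
|(\mathbf A_T^{-1}\mathbf 1)_T-1|\le2(T+\Lambda)\sqrt T/\Gamma\le4c.
$$

Since $\zeta\le2C'c$, the density bound applies again.

**Proposition 3.6.** At time $N$, index the observations by arm. Then

$$
\widehat{\boldsymbol\mu}_N=(\mathbf I+\gamma\mathbf L_\lambda)^{-1}\mathbf x=\frac{\bar x}{1+\gamma\lambda}\mathbf 1+\mathbf h,\qquad\|\mathbf h\|\le\frac{\|\mathbf x\|}{1+\gamma\lambda_2}.
$$

The average $\bar x$ has mean $\bar\mu$ and variance at most $R^2/N$. So with probability at least $1/2$, both $|\bar x|\ge|\bar\mu|/2$ and $\|\mathbf x\|^2\le4(1+R^2)N$ hold. In that case, for large $C$, at most $\beta N/2$ coordinates have $|h_i|\ge|\bar x|/(1+\gamma\lambda)$. Thus $E_N\ge\beta/2$. ∎

## C PROOF OF THEOREMS 3.1 AND 3.2

We may assume that $T\ge n_0+\ell(1+\Lambda)$, and that $T/N$ and $(T+m_0)/\Gamma$ are below any prescribed constants. For each theorem, these conditions are either hypotheses or necessary for a nontrivial bound. In particular, $\eta\le2(T+m_0)/\Gamma$ is small and $2T<\beta N$.

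### C.1 A Favorable Event

Put $M_t=\sum_{s\le t}\mu_{\pi_s}$. With probability at least $1-1/N$, for all $t\le T$ and all $i$,

$$
\|\mathbf x_{1:t}\|^2\le C(t+\ell),\qquad\Big|\sum_{s\le t}\xi_s\Big|+\Big|\sum_{s\le t}\Psi_{i\pi_s}\xi_s\Big|\le C\sqrt{t\ell},\qquad|M_{n_0}|\le\nu n_0+C\sqrt{n_0\ell}.
$$

This follows from Chernoff bounds and a union bound. The first inequality uses the conditional sub-Gaussian estimate

$$
\mathbb E\,e^{s\xi_t^2}\le(1-2sR^2)^{-1/2}\qquad(s\ge0,\ 2sR^2<1). \tag{6}
$$

The second involves martingales with bounded predictable coefficients. The third is Hoeffding's inequality for sampling without replacement. All pathwise statements below are made on this event.

Call a time $t\in[n_0,T]$ *tame* if $|b_t|\le\nu+\Delta/2$. Such a time has $|b_t|\le1$. Let $k_t(i)$ count the samples in the cell of $i$ up to time $t$, and put

$$
e_t=C_1\big(\eta(t+\ell)+\sqrt{t\ell}\big).
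$$

For a large enough $C_1\ge1$,

$$
|Z_t-M_t|\le e_t,\qquad|M_{n_0}|\le\nu n_0+e_{n_0}, \tag{7}
$$

and at tame times

$$
y_iw_i^t\ge\tfrac12\beta\Delta\,k_t(i)-e_t. \tag{8}
$$

Indeed, replacing $\mathbf A_t^{-1}$ by $\mathbf I$ and removing the noise changes $Z_t$ by at most $e_t$. The same holds for $w_i^t$ at tame times, with $b_t$ held fixed. What remains of $y_iw_i^t$ is $\sum_{s\le t}y_iy_{\pi_s}\Psi_{i\pi_s}(|\mu_{\pi_s}|-y_{\pi_s}b_t)$, and each factor in parentheses is at least $\Delta/2$.

### C.2 The Feedback

Fix a horizon $n\in[n_0,T]$ and a level $a\ge8e_n$. Let $\mathcal R$ be the set of arms with $|f_i^t|>a/16$ at some tame time $t\le n$. Lemma A.2(i), applied to $\mathbf x$ and $\mathbf 1$, gives

$$
|\mathcal R|\le C\ell^2\Lambda^2(n+\ell)/a^2. \tag{9}
$$

Call round $t+1\le n$ *regular* if $t$ is tame and $j=\pi_{t+1}$ satisfies $j\notin\mathcal R$ and $y_jw_j^t\ge2a$.

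Suppose all times in $[n_0,n)$ are tame. By (8), an irregular round after $n_0$ samples either an arm of $\mathcal R$ or a cell with fewer than $6a/(\beta\Delta)$ earlier samples. The number $J$ of irregular rounds in $(n_0,n]$ therefore satisfies

$$
J\le|\mathcal R|+D\big(1+6a/(\beta\Delta)\big). \tag{10}
$$

We claim that, **if round $t+1$ is regular and $i\notin S_t\cup\mathcal R$, then**

$$
y_i(\Gamma b_t+w_i^t)\le a/8\quad\Longrightarrow\quad y_{\pi_{t+1}}=y_i. \tag{11}
$$

By symmetry take $y_i=1$, and write $u=\Gamma\widehat\mu_i^t$. The premise and (5) give $u\le a/4$, while (8) gives $u\ge\Gamma b_t-a/4$. If $j=\pi_{t+1}$ had $y_j=-1$, regularity would give

$$
\Gamma\widehat\mu_j^t\le\Gamma b_t-a\le u-3a/4<-|u|.
$$

Then GrAPL would have preferred $i$ to $j$. This proves (11).

### C.3 Bounding the Offset

We show that every time in $[n_0,T]$ is tame. Otherwise, let $n$ be the first that is not, and assume by symmetry that $b_n<-(\nu+\Delta/2)$. Put $\bar n=n+m_0\ge C_0\ell(1+\Lambda)$.

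Apply Section C.2 with $a=\rho\bar n$, where $\rho$ is a small constant. Given $\rho$, take $C_0$ large and $\eta\le\rho$ small. Then $a\ge\max\{1,8e_n\}$, and (9) and (10) give

$$
|\mathcal R|\le\rho\min\{T,\bar n\},\qquad J\le C\rho\bar n,
$$

with $C$ independent of $\rho$.

Since $2T<\beta N$, some positive arm $i$ lies outside $S_n\cup\mathcal R$. Also $|w_i^t|\le\sqrt t\|\mathbf r_t\|\le C_2\eta\Gamma$ for a constant $C_2$. By (11), a regular round $t+1$ with $b_t\le-C_2\eta$ samples a positive arm.

If some $s\in[n_0,n)$ has $b_s>-C_2\eta$, take the last one. Using (7) and $m_s\le2\bar n$,

$$
M_n\ge M_s-1-J\ge-2C_2\eta\bar n-e_n-1-J.
$$

If there is no such $s$, then $M_n\ge M_{n_0}-J\ge-\nu n_0-e_n-J$.

In both cases, (7) yields $Z_n\ge-(\nu+C\rho)\bar n$. Since $m_n\ge(1-2\eta)\bar n$, a small enough $\rho$ gives $b_n\ge-(\nu+\Delta/2)$, a contradiction.

### C.4 Following One Arm

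From now on, use Section C.2 with $n=T$ and a deterministic level $a\in[8e_T,T]$. Fix an arm $i$ and define the adapted process

$$
Y_t=m_t\left(y_i\Big(b_t+\frac{w_i^t}\Gamma\Big)-\frac a{16\Gamma}\right),\qquad-\eta a\le Y_0\le0.
$$

Call $i$ *quiet* if $i\notin S_T\cup\mathcal R$. For a quiet arm and $n_0\le t\le T$, equations (5) and (11) give two facts.

- **(F1)** If $i$ is misclassified at time $t$, then $Y_t\le0$.
- **(F2)** If $Y_t\le am_t/(16\Gamma)$ and round $t+1\le T$ is regular, then $y_i\mu_{\pi_{t+1}}\ge\Delta$.

We also claim that $Y_t-Y_{t-1}=y_ix_t+\delta_t$, where for all $\theta\in[\eta,1]$,

$$
|\delta_t|\le C\theta(1+x_t^2)+\omega_t/\theta,\qquad\omega_t\ge0,\qquad\sum_{t\le T}\omega_t\le C\eta^2T. \tag{12}
$$

To see this, put $P_t=\boldsymbol\Psi_{iS_t}\mathbf A_t^{-1}\mathbf x_{1:t}$ and $Q_t=\boldsymbol\Psi_{iS_t}\mathbf A_t^{-1}\mathbf 1$. Then

$$
Y_t=y_iZ_t+\Gamma^{-1}\big(y_i(m_tP_t-Z_tQ_t)-am_t/16\big).
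$$

Lemma A.2(ii) applies to each of $Z_t$, $m_t-m_0$, $P_t$ and $Q_t$. Let $\omega_t'$ be the sum of the four remainders, so that $\sum_t\omega'_t\le C\eta^2T$. The lemma gives the required bound for $y_iZ_t$ directly. With $\theta=1$, it shows that all four sequences have increments at most $C(1+x_t^2)+\omega_t'$ in absolute value, and hence size at most $CT$. The second term of $Y_t$ therefore has increments at most $C\eta(1+x_t^2+\omega_t')$ in absolute value. This proves (12), with $\omega_t=C\omega'_t$.

Taking $\theta=\eta$ in (12) gives $\sum_{t\le T}|\delta_t|\le C\eta T$.

### C.5 The Average Error

Take $a=\sqrt{T_*T}+8e_T$. We may assume that $T_*/T$ is small, so that

$$
\max\{T_*,\eta T\}\le a\le C\big(\sqrt{T_*T}+\eta T\big),\qquad a\le T.
$$

By (9) and (10), $|\mathcal R|+J\le Ca$. Put $z=a^2/(24\Gamma)$. Since $m_t\ge2t/3$, the inequality in (F2) holds whenever $t\ge a$ and $Y_t\le z$.

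Let $\phi\ge0$ vanish on $[z,\infty)$ and have derivative

$$
\phi'(Y)=-\min\{1,(1-Y/z)_+\}.
$$

The function $\phi$ is $1$-Lipschitz, and its derivative is $(1/z)$-Lipschitz. Hence

$$
\phi(Y_t)\le\phi(Y_{t-1})+\phi'(Y_{t-1})y_ix_t+x_t^2/(2z)+|\delta_t|.
$$

We have $\phi(Y_0)\le2a$ and $\|\mathbf x_{1:T}\|^2/z\le C\Gamma/T_*\le Ca$. Summing over $t$ gives

$$
\sum_{t=1}^T|\phi'(Y_{t-1})|\,y_i\mu_{\pi_t}\le Ca+|\Xi_i|,\qquad\Xi_i=\sum_{t=1}^T\phi'(Y_{t-1})\xi_t.
$$

Suppose $i$ is quiet. All but $Ca$ rounds $t$ are regular and have $t-1\ge a$. In such a round the summand on the left is nonnegative, by (F2). By (F1) and (F2), it is at least $\Delta$ if $i$ is misclassified at time $t-1$. Every other summand is at least $-1$. So a quiet arm is misclassified at no more than $C(a+|\Xi_i|)$ times in $[1,T]$.

The martingale sum $\Xi_i$ is defined on the whole probability space and has $\mathbb E|\Xi_i|\le R\sqrt T\le Ra$. On the favorable event, at most $CT$ arms are not quiet. Averaging over arms gives

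$$
\overline E_T\le1/N+CT/N+Ca/T,
$$

which proves Theorem 3.1. ∎

### C.6 The Last Iterate

Let $D=1$, and take

$$
t_1=\lceil\Delta T/4\rceil,\qquad a=\beta\Delta t_1/8,\qquad z=\frac{a(m_0+2t_1/3)}{16\Gamma}\asymp\frac{T(T+m_0)}\Gamma\asymp\eta T.
$$

The hypotheses ensure that $t_1\ge n_0$ and $a\ge8e_T$. With (9), they also give $|\mathcal R|\le C\ell^2\Lambda^2/T\le z/16$. We may assume $z\ge16$, since otherwise the bound is trivial.

As $k_t(j)=t$ for all $j$, inequality (8) shows that every round after $t_1$ is regular unless it samples an arm of $\mathcal R$. The inequality in (F2) holds whenever $t\ge t_1$ and $Y_t\le z$.

Suppose a quiet arm $i$ is misclassified at time $T$, so that $Y_T\le0$. If $Y_t\le z$ throughout $[t_1,T]$, then

$$
Y_T\ge\Delta(T-t_1)-t_1-2|\mathcal R|-C\sqrt{T\ell}-C\eta T>0,
$$

a contradiction. So there is a last time $T-k\ge t_1$, with $k\ge1$, at which $Y_{T-k}>z$. Apply (F2) at the later times, and use (12) with $\theta=\sqrt\eta$:

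$$
-z>Y_T-Y_{T-k}\ge\Delta k-2(1+|\mathcal R|)-C\eta^{3/2}T+\sum_{t=T-k+1}^T\big(y_i\xi_t-C\sqrt\eta(1+x_t^2)\big).
$$

We have $2(1+|\mathcal R|)\le z/4$ and $x_t^2\le2+2\xi_t^2$. For small $\eta$, it follows that

$$
\sum_{t=T-k+1}^T\big(-y_i\xi_t+C\sqrt\eta\,\xi_t^2\big)\ge\frac{\Delta k+z}2. \tag{13}
$$

Choose a small constant $s>0$, and then take $\eta$ small. By Cauchy–Schwarz, sub-Gaussianity and (6), each summand in (13) has conditional moment generating function at most $e^{s\Delta/4}$ at $s$. The probability that (13) holds for some $k$ is therefore at most

$$
\sum_{k\ge1}e^{-s\Delta k/4-sz/2}\le Ce^{-sz/2}.
$$

Adding the arms that are not quiet and the complement of the favorable event proves Theorem 3.2. ∎

## D PROOF OF PROPOSITIONS 4.1 AND 4.3

**Proposition 4.1.** Let $\Psi_{ij}$ indicate that $i$ and $j$ share a block, and take the blocks as cells. The matrix $\overline{\mathbf L}=\mathbb E\mathbf L$ has eigenvalue $0$ on constants and $Nq$ on centered block-constant vectors. Its eigenvalue on the orthogonal complement of the block-constant vectors is $d$. Thus

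$$
\overline{\mathbf L}_\lambda^{-1}=\frac{\mathbf I}{d+\lambda}+\frac{(p-q)\boldsymbol\Psi}{(Nq+\lambda)(d+\lambda)}+\frac{q\,\mathbf 1\mathbf 1^\top}{\lambda(Nq+\lambda)}.
$$

So (2) holds with $g=\gamma+1/(d+\lambda)$ and

$$
\Gamma=\frac{g(Nq+\lambda)(d+\lambda)}{p-q},\qquad m_0=\frac{g\lambda(Nq+\lambda)}q,\qquad\mathbf F=\frac\Gamma g\big(\mathbf L_\lambda^{-1}-\overline{\mathbf L}_\lambda^{-1}\big).
$$

These values of $\Gamma$ and $m_0$ have the stated orders, and $\mathbf F=\mathbf 0$ for the deterministic graph.

For the random graph we use the matrix Bernstein inequality (Tropp, 2012). For independent centered symmetric $N\times N$ matrices with $\|\mathbf X_e\|\le b$ and $\|\sum_e\mathbb E\mathbf X_e^2\|\le v$, it states that

$$
\mathbb P\Big(\Big\|\sum_e\mathbf X_e\Big\|\ge s\Big)\le2N\exp\left\{-\frac{s^2}{2v+2bs/3}\right\}.
$$

The centered edge Laplacians have $b=2$ and $v=2d$. Hence $\|\mathbf L-\overline{\mathbf L}\|\le C\sqrt{d\log N}\le Nq/2$ with probability at least $1-1/N$. The two inverses agree on constants, and both have norm at most $2/(Nq)$ on $\mathbf 1^\perp$. The resolvent identity and $\Gamma/g\asymp Nd$ now give $\|\mathbf F\|\le CN\sqrt{\log N/d}$.

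For two blocks, substitute $\boldsymbol\Psi=(\mathbf 1\mathbf 1^\top+\mathbf y\mathbf y^\top)/2$. This gives a one-cell decomposition with matrix $\mathbf y\mathbf y^\top$ and changes the parameters by constant factors only.

**Proposition 4.3.** Write $\mathbf L=\mathbf L_{\rm in}+\mathbf L_{\rm out}$, separating the edges within the halves from the cut edges. Let $k$ be the largest cut weight at a vertex, and let $\boldsymbol\Pi$ average over each half. Since $e^{-t\mathbf L_{\rm in}}$ is stochastic,

$$
\|\mathbf L_{\rm in}^+\|_{\infty\to\infty}\le\int_0^\infty\|e^{-t\mathbf L_{\rm in}}-\boldsymbol\Pi\|_{\infty\to\infty}\,dt\le\int_0^\infty\min\{2,\sqrt Ne^{-\kappa t}\}\,dt\le\frac{1+\log N}\kappa.
$$

Take a Fiedler vector with $\|\boldsymbol\psi\|_\infty=1$. Weyl's inequality gives $\lambda_2-\lambda\le2k$, and $\|\mathbf L_{\rm out}\|_{\infty\to\infty}\le2k$. Therefore

$$
\|\boldsymbol\psi-\boldsymbol\Pi\boldsymbol\psi\|_\infty=\big\|\mathbf L_{\rm in}^+\big((\lambda_2-\lambda)\boldsymbol\psi-\mathbf L_{\rm out}\boldsymbol\psi\big)\big\|_\infty\le\frac{4k(1+\log N)}\kappa\le\frac14.
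$$

As $\boldsymbol\psi\perp\mathbf 1$, the vector $\boldsymbol\Pi\boldsymbol\psi$ is a multiple of $\mathbf y$, with coefficient at least $3/4$ in absolute value. After a change of sign, $1/2\le y_i\psi_i\le1$ for all $i$.

The cut edges alone give $\boldsymbol\psi^\top\mathbf L\boldsymbol\psi\ge X$. Comparison with the Rayleigh quotient of $\mathbf y$ gives $\boldsymbol\psi^\top\mathbf L\boldsymbol\psi\le4X$. Finally, $\mathbf L\succeq\mathbf L_{\rm in}$ implies $\lambda_3\ge\kappa$. The claim follows from (3). ∎

## E PROOF OF LEMMAS

### E.1 Proof of Lemma A.1

The entries of $\boldsymbol\Psi$ lie in $[-1,1]$, so $\|\mathbf A_t-\mathbf I\|\le(T+\Lambda)/\Gamma$. This gives the matrix bounds. The definitions imply $\mathbf 1^\top\mathbf r_t=m_0b_t$, and hence

$$
\mathbf r_t=(\mathbf A_t+\mathbf 1\mathbf 1^\top/m_0)^{-1}\mathbf x_{1:t}.
$$

In particular, $\|\mathbf r_t\|\le2\|\mathbf x_{1:t}\|$. With $\mathbf K=\mathbf L_\lambda^{-1}$, the normal equations of (1) give

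$$
\widehat{\boldsymbol\mu}_t=\mathbf K_{\cdot S_t}(\mathbf K_{S_tS_t}+\gamma\mathbf I)^{-1}\mathbf x_{1:t}=g^{-1}\mathbf K_{\cdot S_t}\mathbf r_t.
$$

For $i\notin S_t$, only off-diagonal entries of $\mathbf K$ occur. Substituting (2) yields (5). ∎

### E.2 Proof of Lemma A.2

(i) We use the classical Rademacher–Menshov dyadic argument. Let $\mathbf A_n=\mathbf C\mathbf C^\top$ be the Cholesky factorization. Put $\mathbf U=\mathbf C^{-\top}$ and $\widetilde{\mathbf u}=\mathbf U^\top\mathbf u$, so that $\|\mathbf U\|^2\le2$. For a set $I$ of indices, let $\widetilde{\mathbf u}_I$ agree with $\widetilde{\mathbf u}$ on $I$ and vanish elsewhere.

By triangularity, $\mathbf A_t^{-1}\mathbf u_{1:t}$ padded with zeros equals $\mathbf U\widetilde{\mathbf u}_{[1,t]}$. Each interval $[1,t]$ is a disjoint union of at most $\ell$ dyadic intervals contained in $[1,n]$, and each index lies in at most $\ell$ such intervals. By Cauchy–Schwarz, the sum in (i) is at most

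$$
\ell\sum_{I\text{ dyadic}}\|\mathbf F_{\cdot S_n}\mathbf U\widetilde{\mathbf u}_I\|^2\le2\ell^2\Lambda^2\|\widetilde{\mathbf u}\|^2\le4\ell^2\Lambda^2\|\mathbf u\|^2.
$$

(ii) Put $\widehat u_t=\Gamma^{-1}(\boldsymbol\Psi+\mathbf F)_{\pi_tS_{t-1}}\mathbf A_{t-1}^{-1}\mathbf u_{1:t-1}$, and define $\widehat v_t$ in the same way. Block inversion gives

$$
q_t-q_{t-1}=(\mathbf A_t^{-1})_{tt}(u_t-\widehat u_t)(v_t-\widehat v_t),\qquad|(\mathbf A_t^{-1})_{tt}-1|\le2\eta.
$$

Expanding and using $2|rs|\le\theta r^2+s^2/\theta$ gives the stated inequality with $\omega_t=2(\widehat u_t^2+\widehat v_t^2)$.

The $\boldsymbol\Psi$ part of each $\widehat u_t$ is at most $2\sqrt n\|\mathbf u\|/\Gamma$ in absolute value. Since the arms $\pi_t$ are distinct, part (i) bounds the Euclidean norm of the $\mathbf F$ part by $2\ell\Lambda\|\mathbf u\|/\Gamma$. Hence $\|\widehat{\mathbf u}\|\le2\eta\|\mathbf u\|$, and likewise for $\mathbf v$. This gives the bound on $\sum_t\omega_t$. ∎
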